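\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\QRAT}{\mathsf{QRAT}}
\newcommand{\QRATP}{\mathsf{QRAT}^{+}}
\newcommand{\QIOR}{\mathsf{QIOR}}
\newcommand{\QIORP}{\mathsf{QIOR}^{+}}
\newcommand{\QAT}{\mathsf{QAT}}
\newcommand{\QRATEP}{\mathsf{QRATE}^{+}}
\newcommand{\QRATAP}{\mathsf{QRATA}^{+}}
\newcommand{\QRATUP}{\mathsf{QRATU}^{+}}
\newcommand{\OC}{\mathsf{OC}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\Abs}{\mathit{Abs}}
\newcommand{\sateq}{\equiv_{\mathit{sat}}}

\begin{document}

\title{$\QRATP$ Redundancy: A Short Soundness Proof by Subsumption and Pure Literals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The $\QRATP$ redundancy property of Lonsing and Egly justifies adding and
deleting clauses, and deleting universal literals, in quantified Boolean
formulas (QBFs) in prenex CNF without tautological clauses. Their soundness
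proof develops a theory of QBF abstractions and then modifies models by two
constructions, one for each quantifier. We give a self-contained proof that
consists of one lemma and one theorem. The lemma justifies QBF unit
propagation by an invariant on the paths of a model. The theorem treats both
quantifiers and both directions of the equivalence at once. After the outer
resolvents are added and the outer variables are assigned, the rewrite step is
either a subsumption or an application of the pure literal rule. No model has
to be modified, and the theorem covers the more general semantic property
$\QIORP$. We also give formulas with binary clauses for which it is easy to
verify that $\QRATP$ detects more redundancy than $\QRAT$.
\end{abstract}

\section{Introduction}

The answers of SAT solvers are commonly certified in the DRAT
format~\cite{drat}, whose steps preserve satisfiability but may change the set
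of models. Heule, Seidl, and Biere~\cite{hsb17} carried this approach over to
quantified Boolean formulas (QBFs). Their $\QRAT$ system declares a clause or
a universal literal redundant if unit propagation shows that certain clauses,
the \emph{outer resolvents}, follow from the rest of the matrix.

Lonsing and Egly~\cite{le18} showed that the outer resolvents only need to
hold in all models of the remaining \emph{quantified} formula. They call this
condition $\QIORP$. Its polynomial-time restriction $\QRATP$, which is used in
preprocessing~\cite{le19}, lets unit propagation apply universal reduction
under an abstracted prefix. Their main result is the soundness of redundancy
removal by these properties (Theorems~3 and~4 with Lemma~4 of~\cite{le18}; we
use the numbering of the arXiv version).

The proof in~\cite{le18} has two parts. Propagation is justified by a
proposition and four lemmas about abstractions and propagation, with two
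inductions over the quantifier blocks. Redundancy is then proved from a further
lemma by two constructions adapted from~\cite{hsb17}: values are flipped along
paths of a model for an existential pivot, and subtrees are replaced for a
universal one. The later treatments we know of aim at generalizations or
simulations. Wimmer and Hu~\cite{wh23} extend the abstraction lemmas to
dependency QBFs and quote the redundancy theorem from Blinkhorn~\cite{bl20}.
Chew and Clymo~\cite{cc19} simulate $\QRATP$ refutations in $\QRAT$, which
reduces their soundness to that of $\QRAT$. In turn, $\QRAT$ has been simulated
by other strong calculi~\cite{ch22,cp25}.

We give a direct proof that uses only the semantics of QBFs. As
in~\cite{le18}, formulas are closed, in prenex CNF, and free of tautological
clauses. Our contributions are (1)~a \emph{single invariant} that replaces the
theory of abstractions (Lemma~\ref{lem:qat}) and (2)~a \emph{single argument
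for both quantifiers} that replaces the two model constructions
(Theorem~\ref{thm:main}). Together they yield the soundness result
of~\cite{le18} without additional assumptions, and the corresponding theorems
of~\cite{hsb17} as special cases. In addition, (3)~we separate $\QRATP$ from
$\QRAT$ as redundancy properties by \emph{smaller formulas} than those
in~\cite{le18}, with complete proofs. Like~\cite{le18}, we do not treat
extended universal reduction, a separate rule shared by both systems.

Several ingredients are known. The distinction whether all outer clauses are
satisfied comes from Skolem function extraction for
$\QRAT$~\cite{hsb14,hsb17}. Making the outer resolvents explicit before a step
is an idea we associate with the simulation in~\cite{cc19}. The pure literal
rule for QBFs is classical~\cite{cgs98}. Blocked literals are known to
generalize universal pure literals~\cite{hsb15}, and propositional blocking has
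been explained by conditional autarkies~\cite{khb19}. Our invariant is the
usual argument for universal reduction~\cite{kkf95}, confined to a subtree of a
model; propagation on abstractions goes back to~\cite{lb11}. The simplification
lies in combining these ideas so that the formulas before and after a step can
be compared directly.

\section{Preliminaries}

A QBF $\Pi.\psi$ has a \emph{prefix} $\Pi = Q_1B_1\ldots Q_nB_n$, with
quantifiers $Q_i\in\{\exists,\forall\}$ and disjoint \emph{blocks} $B_i$ of
variables, and a CNF \emph{matrix} $\psi$. Clauses are sets of literals. All
clauses we consider are over the variables of $\Pi$, but a variable of $\Pi$
need not occur in the matrix. The variable of a literal $l$ is $\var(l)$, and
$l$ is existential or universal according to the quantifier of $\var(l)$. For a
clause $R$, we write $\overline{R}$ for the conjunction of the unit clauses
$(\bar k)$ with $k\in R$. For a partial assignment $\alpha$ and a CNF $\chi$,
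the CNF $\alpha(\chi)$ results from dropping satisfied clauses and falsified
literals.

A QBF is evaluated by reading $\exists x$ as a disjunction and $\forall x$ as a
conjunction over the two values of $x$. The order of variables within a block
does not affect the result. A QBF is \emph{satisfiable} if it evaluates to
$\top$, and $\phi\sateq\phi'$ means that $\phi$ and $\phi'$ have the same
value.

Fix a linear order of the variables that lists the blocks from left to right.
A \emph{pre-model} is a tree that assigns the variables in this order. A node
of a universal variable has an outgoing edge for each of the two values, and a
node of an existential variable has exactly one outgoing edge. We identify a
\emph{path} from the root to a leaf with the complete assignment along it. A
pre-model is a \emph{model} of $\Pi.\psi$ if all its paths satisfy $\psi$.
Unfolding the evaluation shows that a QBF is satisfiable iff it has a model.
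We write $\Pi.\psi\models_t R$ if every path of every model of $\Pi.\psi$
satisfies the clause $R$. Equivalently, $\Pi.\psi$ and $\Pi.(\psi\wedge R)$
have the same models, which is the formulation used in~\cite{le18}.

\section{The Redundancy Properties}

We recall the definitions from~\cite{hsb17,le18}. Throughout, $\Pi.\psi$ is a
QBF without tautological clauses, $C$ is a non-tautological clause, and
$l\in C$ is the \emph{pivot}, with variable $x\in B_j$.

The \emph{outer variables} of $x$ form a set $X$ that consists of
$B_1\cup\ldots\cup B_{j-1}$ and a fixed subset of $B_j\setminus\{x\}$. The
usual choices are all of $B_j\setminus\{x\}$ and the predecessors of $x$ in the
linear order. Our results hold for every choice.

\begin{definition}[\cite{hsb17}]
Let $D\in\psi$ with $\bar l\in D$. Its \emph{outer clause} is
$\OC(D):=\{k\in D\mid \var(k)\in X\}$. The \emph{outer resolvent} of $C$ and
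$D$ on $l$ is $\OR(D):=(C\setminus\{l\})\cup\OC(D)$.
\end{definition}

Outer resolvents may be tautological, but they never contain $\bar l$.

\begin{definition}[QBF unit propagation, QUP~\cite{kkf95,le18}]
QUP derives clauses from the matrix of a QBF by two operations. \emph{Unit
resolution} derives $E\setminus\{\bar k\}$ from a clause $E$ and a unit clause
$(k)$. \emph{Universal reduction (UR)} deletes from a non-tautological clause
the universal literals that come after all its existential literals in the
prefix.
\end{definition}

\begin{definition}[$\QAT$~\cite{le18}]\label{def:qat}
Let $R$ be a clause and let $i$ be the largest index such that $B_i$ contains a
variable of $R$, with $i:=0$ if $R$ is empty. The \emph{abstraction}
$\Abs(\Pi,i)$ is obtained from $\Pi$ by making $B_1,\ldots,B_i$ existential.
The clause $R$ has $\QAT$ with respect to $\Pi.\psi$ if QUP derives the empty
clause from $\Abs(\Pi,i).(\psi\wedge\overline{R})$.
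\end{definition}

The definition in~\cite{le18} formally also asks that the abstracted QBF imply
$R$. As observed there, this is automatic, and we do not use it.

\begin{definition}[\cite{hsb17,le18}]
With respect to $\Pi.\psi$, the clause $C$ has one of the following properties
on $l$ if the stated condition holds for all $D\in\psi$ with $\bar l\in D$.
\begin{center}
\begin{tabular}{l@{\qquad}l}
$\QIOR$: & $\psi$ propositionally implies $\OR(D)$.\\
$\QRAT$: & Unit resolution derives the empty clause from
$\psi\wedge\overline{\OR(D)}$.\\
$\QIORP$: & $\Pi.\psi\models_t\OR(D)$.\\
$\QRATP$: & $\OR(D)$ has $\QAT$ with respect to $\Pi.\psi$.
\end{tabular}
\end{center}
\end{definition}

Directly from the definitions, $\QRAT$ implies $\QIOR$ and $\QRATP$, and
$\QIOR$ implies $\QIORP$.

Suppose that $C$ has $\QRATP$ on $l$ with respect to $\Pi.\psi$. If $l$ is
existential, rule $\QRATEP$ rewrites $\Pi.(\psi\wedge C)$ to $\Pi.\psi$, and
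rule $\QRATAP$ does the reverse. If $l$ is universal, rule $\QRATUP$ rewrites
$\Pi.(\psi\wedge C)$ to $\Pi.(\psi\wedge(C\setminus\{l\}))$.

\section{Soundness of $\QRATP$: A Direct Proof}

We first show that $\QRATP$ implies $\QIORP$. All that matters about the
abstraction is that it keeps UR away from the blocks $B_1,\ldots,B_i$. We can
therefore argue inside a model of the original formula.

\begin{lemma}\label{lem:qat}
If a clause $R$ has $\QAT$ with respect to $\Pi.\psi$, then
$\Pi.\psi\models_t R$.
\end{lemma}

\begin{proof}
Suppose that a path $\tau$ of a model $T$ of $\Pi.\psi$ falsifies $R$. With $i$
as in Definition~\ref{def:qat}, let $S$ be the set of paths of $T$ that agree
with $\tau$ on $B_1\cup\ldots\cup B_i$. We show that every clause derived by
QUP holds on all paths in $S$. Since $\tau\in S$, the empty clause is then not
derivable, a contradiction.

The paths in $S$ satisfy $\psi$ and $\overline{R}$, and unit resolution is
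propositionally sound. A UR step can be carried out one literal at a time,
innermost first. So let $E\cup\{k\}$ hold on $S$, where $\var(k)$ is universal,
lies beyond $B_i$, and comes after all variables of $E$. If some $\sigma\in S$
falsified $E$, we could follow $\sigma$ to the node of $\var(k)$, take the edge
that falsifies $k$, and continue to a leaf. This path would lie in $S$ and
falsify $E\cup\{k\}$. Hence $E$ holds on $S$. \qed
\end{proof}

To treat the rewrite rules uniformly, let $C^*$ be the result of giving $l$ in
$C$ the value that the pure literal rule would give it:
\[
C^* := \begin{cases}
C[l:=\top]=\top & \text{if $l$ is existential,}\\
C[l:=\bot]=C\setminus\{l\} & \text{if $l$ is universal.}
\end{cases}
\]
Each of the three rules exchanges $C$ and $C^*$.

\begin{theorem}\label{thm:main}
Let $\Pi.\psi$ be a QBF without tautological clauses, and let $C$ be a
non-tautological clause that has $\QIORP$ on $l\in C$ with respect to
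$\Pi.\psi$. Then $\Pi.(\psi\wedge C)\sateq\Pi.(\psi\wedge C^*)$.
\end{theorem}

\begin{proof}
Let $\rho$ be the conjunction of all outer resolvents. A model of either QBF is
a model of $\Pi.\psi$, so its paths satisfy $\rho$. Hence we may add $\rho$ to
both matrices without changing the value of either QBF.

Reorder the block of $x$ so that the prefix reads $\Pi_1\,Qx\,\Pi_2$, where
$\Pi_1$ binds exactly the outer variables $X$. It suffices to show, for every
assignment $\alpha$ to $X$, that
\[
Qx\,\Pi_2.\,\alpha(\psi\wedge\rho\wedge C)\;\sateq\;
Qx\,\Pi_2.\,\alpha(\psi\wedge\rho\wedge C^*).
\]

\emph{Case 1: $\alpha$ falsifies some outer clause $\OC(D)$.} Then both
matrices have the conjunct $\alpha(\OR(D))=\alpha(C\setminus\{l\})$, which
implies both $\alpha(C)$ and $\alpha(C^*)$. So the matrices are equivalent.

\emph{Case 2: $\alpha$ satisfies every outer clause.} Then $\alpha$ satisfies
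all clauses of $\psi$ that contain $\bar l$, so $\bar l$ occurs in neither
matrix. Both matrices are thus monotone in $l$, and they remain so under
$\Pi_2$ because $\wedge$ and $\vee$ are monotone. Hence on both sides $Qx$ can
be evaluated by setting $l:=\top$ if $Q=\exists$ and $l:=\bot$ if $Q=\forall$.
This turns $C$ into $C^*$, so the two sides become identical. \qed
\end{proof}

The existential case of Theorem~\ref{thm:main} is Theorem~3 of~\cite{le18}, and
the universal case is Theorem~4. Since $\QIOR$ implies $\QIORP$, Theorems~7
and~8 of~\cite{hsb17}, as restated in~\cite{le18}, follow as well. With
Lemma~\ref{lem:qat} we obtain the soundness of the rewrite rules.

\begin{corollary}
On QBFs without tautological clauses, the rules $\QRATEP$, $\QRATAP$ (for a
non-tautological added clause), and $\QRATUP$ preserve satisfiability and
unsatisfiability.
\end{corollary}

\begin{example}
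Let $\Pi:=\exists a\forall u\exists y$,
$\psi:=(a\vee\bar u\vee\bar y)\wedge(a\vee y)$, and $C:=(u\vee y)$ with pivot
$u$. The only outer clause is $(a)$, and the outer resolvent $(a\vee y)$
belongs to $\psi$. If $a$ is false, the outer resolvent becomes $(y)$ and
subsumes both $C$ and $C^*=(y)$. If $a$ is true, $u$ is pure and is set to
false, which turns $C$ into $C^*$.
\end{example}

\begin{remark}
For an existential pivot, some authors keep $l$ in the outer resolvent and use
$C\cup\OC(D)$, see~\cite{wh23}. The proof of Theorem~\ref{thm:main} covers this
variant for QBFs too. The conjunct in Case~1 is then $\alpha(C)$, which still
implies $\alpha(C)$ and $\alpha(C^*)=\top$, and nothing else changes.
\end{remark}

\section{Separating $\QRATP$ from $\QRAT$}

Propositions~4 and~5 of~\cite{le18} exhibit formulas that can be simplified by
$\QRATP$ but not by $\QRAT$. They use seven and eight clauses per component,
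and the negative claims rest on case analyses that are not spelled out. We
obtain the same two separations from different formulas, with four and five
binary clauses per component. The negative claims hold even for $\QIOR$. As in
the rewrite rules, a clause is tested against the formula without that clause.

\begin{definition}
For $n\geq1$, let $\Phi_1(n)$ and $\Phi_2(n)$ consist of $n$ variable-disjoint
copies of the following QBFs, with corresponding blocks merged:
\begin{align*}
\Phi_1(1)&:=\exists a,b\,\forall u\,\exists y.\;
(\bar a\vee y)\wedge(\bar y\vee b)\wedge(\bar b\vee a)\wedge(\bar y\vee u),\\
\Phi_2(1)&:=\forall v\,\exists a\,\forall u\,\exists y.\;
(\bar v\vee a)\wedge(v\vee\bar a)\wedge(\bar u\vee y)\wedge(u\vee\bar y)
\wedge(\bar a\vee y).
\end{align*}
\end{definition}

Setting all variables to true satisfies both matrices, and clauses from
different copies do not resolve. Hence it suffices to argue within one copy. In
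both formulas, QUP refutes the unit clause $(a)$ as long as $u$ is universal:
it derives $(y)$, then $(u)$, and then the empty clause by UR.

\begin{proposition}
For $n\geq 1$, rule $\QRATEP$ can remove all clauses of $\Phi_1(n)$, but no
clause of $\Phi_1(n)$ has $\QIOR$, or $\QRAT$, on an existential literal.
\end{proposition}

\begin{proof}
The only outer resolvent of $(\bar y\vee b)$ on $\bar y$ is $(b\vee\bar a)$.
Its negation contains $(a)$, and $u$ stays universal in the abstraction. So it
has $\QAT$, and $(\bar y\vee b)$ can be removed. We then remove
$(\bar b\vee a)$, $(\bar a\vee y)$, and $(\bar y\vee u)$ in this order on the
pivots $\bar b$, $\bar a$, and $\bar y$, for which no outer resolvents are left.

For the negative claim it suffices, for each clause and existential pivot, to
satisfy the other clauses and falsify a full resolvent, since the latter
contains the outer resolvent. The first three clauses form an implication
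cycle. Write any one of them as $(\bar p\vee q)$ and the other two as
$(\bar q\vee r)$ and $(\bar r\vee p)$. Setting $p$ and $u$ to true and $q$ to
false satisfies all clauses except $(\bar p\vee q)$, whatever the value of $r$.
One value of $r$ falsifies the resolvent $(\bar p\vee r)$ on $q$, and the other
falsifies the resolvent $(q\vee\bar r)$ on $\bar p$. Finally, $(\bar y\vee u)$
has the resolvent $(u\vee\bar a)$ on $\bar y$. Setting $a,b,y$ to true and $u$
to false falsifies it and satisfies the cycle. \qed
\end{proof}

\begin{proposition}
For $n\geq 1$, rule $\QRATUP$ can remove all literals of the outermost block of
$\Phi_2(n)$, but no clause of $\Phi_2(n)$ has $\QIOR$, or $\QRAT$, on a
universal literal.
\end{proposition}

\begin{proof}
The only outer resolvent of $(v\vee\bar a)$ on $v$ is $(\bar a)$. It has $\QAT$
because $u$ stays universal in the abstraction, so $v$ can be removed from the
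clause. Then $(\bar v\vee a)$ has no outer resolvent on $\bar v$, and $\bar v$
can be removed too.

In $\Phi_2(n)$, every universal pivot has exactly one outer resolvent, and it
is a unit clause. The matrix is satisfied both by the all-true and by the
all-false assignment, so no subset of it implies a unit clause. \qed
\end{proof}

\section{Conclusion}

We proved the soundness of redundancy removal by $\QIORP$ and $\QRATP$ for
prenex CNFs without tautological clauses from two observations. QUP on an
abstraction derives only clauses that hold in the relevant subtree of a model.
In the presence of the outer resolvents, every assignment to the outer
variables makes the rewritten clause subsumed or its pivot pure. The type of
the pivot matters only for the value that the pure literal rule assigns.

The proof of Theorem~\ref{thm:main} splits a linear prefix at the pivot, so it
does not directly apply to dependency QBFs. It remains to be seen whether the
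results of~\cite{bl20,wh23} have a similarly uniform proof.

\end{document}
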